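# Loss of second order accuracy in variational problems subject to convexity constraint

Claude

*Autonomous unpublished manuscript*

**Summary.** Carlier, Lachand-Robert and Maury approximate the minimizer of $\int\frac12|\nabla u|^2+fu$ among convex functions by minimizing over the affine interpolates of convex functions. We show that this scheme can be only first order accurate in $L^2$, even when the data and the solution are $C^\infty$.

We study a family of smooth problems on the unit cube, with nonzero Dirichlet data, in which the constraint binds along parallel segments of slope $\alpha$. On the structured mesh of the square, the $L^2$ error is $O(h^2)$ if and only if $\alpha$ is rational or badly approximable. For irrational $\alpha$ the order is $\mu/(\mu-1)$, where $\mu$ is the irrationality exponent of $\alpha$. In dimension $d\ge3$ the order is $d/(d-1)$ for almost every slope.

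For one fixed smooth problem in the plane, changing some diagonals of the mesh raises the error from $O(h^2)$ to exact order $h$. Finally, no method using only $N$ values of $f$ and its moments of bounded degree on a regular mesh of $N$ triangles can guarantee an $L^1$ error $o(N^{-(k+1)/2})$ on a certain ball of $C^k$ data.

*Mathematics Subject Classification:* 65K10, 65N15, 65N30, 11J83

## 1 Introduction

Let $\Omega=(0,1)^d$, $d\ge2$, and let $\mathcal C$ be the cone of convex functions on $\Omega$. We consider the problem

$$\min_{u\in\mathcal C\cap K}J(u),\qquad J(u)=\int_\Omega\Big[\frac12|\nabla u|^2+fu\Big]dx,\tag{1}$$

where $K\subset H^1(\Omega)$ is defined by a Dirichlet condition. Problems of this kind come from the screening model of Rochet and Choné [16]. Where the constraint binds, the solution $\bar u$ is typically affine along a family of segments, called *bunches*.

Convex piecewise affine functions on a structured mesh are not dense in $\mathcal C$ [6]. Carlier, Lachand-Robert and Maury [5] therefore replace (1) by

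$$\min_{u\in\mathcal C_n\cap K_n}J(u),\qquad \mathcal C_n=I_n(\mathcal C),\quad K_n=I_n(K),\tag{2}$$

where $I_n$ is the affine interpolation operator, applied to continuous functions. For $d=2$ they prove that the solution $u_n$ converges to $\bar u$, and they give no rate.

Without the constraint, the Aubin–Nitsche argument gives an $L^2$ error $O(h^2)$ for smooth solutions. For the obstacle problem, Christof and Meyer [7] showed that $H^2$ regularity is not sufficient for this rate. With smooth data and non-obtuse triangles, however, the maximum principle gives second order up to logarithms [2], [14].

Our purpose is to show that the convexity constraint behaves differently.

- In Sect. 2 we find the exact order of (2) on the structured mesh, for the smooth problems with parallel bunches defined below. It depends on the arithmetic of the slope. In the plane it takes every value in $[1,2]$, and for $d\ge3$ it is almost always $d/(d-1)$.
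- In Sect. 3 we give a smooth planar problem, and meshes of right isosceles triangles, for which the error has exact order $h$ for every large $n$.
- In Sect. 4 we show that, in the worst case over a ball of $C^k$ data, the loss of one order affects every finite element method of fixed degree on regular planar meshes. The same example quantifies the difference between projection and convexification observed in [5, Sect. 4].

Other discretizations are studied in [1], [11], [15], [18]. Mérigot and Oudet [11] estimate the distance between discrete and continuous admissible sets. Li and Nochetto [9] obtain rates for the convex envelope, where a comparison principle is available. Mirebeau [12] describes $\mathcal C_n$ on a planar grid through the Stern–Brocot tree, and uses this arithmetic structure to reduce the number of constraints. The approximation of a degenerate direction by lattice directions is classical for monotone difference schemes [8], [13].

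Tensor grids are also known to be suboptimal for sampling nonsmooth convex functions [3]. That effect is absent here, since our solutions are interpolated with error $O(h^2)$. To our knowledge, the order of (2) in $L^2$ has not been determined before for problems in which the constraint binds.

### 1.1 Notations

We set $h=1/n$. The structured mesh $T_n$ is cut out of $\Omega$ by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. The space of continuous piecewise affine functions is $E_n$, and $E_n^0=E_n\cap H^1_0(\Omega)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and

$$S_zu(x)=u(x+z)+u(x-z)-2u(x).$$

If $z\in h\mathbb Z^d$, then $S_z$ commutes with $I_n$. Hence

$$u\in\mathcal C_n,\ z\in h\mathbb Z^d\quad\Longrightarrow\quad S_zu\ge0\ \text{ wherever it is defined}.\tag{3}$$

Write $x=(x_1,x')$, fix a slope $\alpha\in\mathbb R^{d-1}$, and put $e=(1,\alpha)$. Throughout the paper the data are

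$$\bar u(x)=\phi(x'-\alpha x_1)+\psi(x),\qquad K=\bar u+H_0^1(\Omega),\qquad f=\Delta\bar u+\partial_e^2s,\tag{4}$$

under the following assumptions.

- $\phi\in C^\infty(\mathbb R^{d-1})$ has a positive definite Hessian.
- $\psi\in C^\infty(\overline\Omega)$ is convex, vanishes on an open ball $B\subset\subset\Omega$, and has a positive definite Hessian on $\partial\Omega$.
- $s\ge0$ has compact support in $B$, and $s^\kappa\in C^\infty(\mathbb R^d)$ for every $\kappa>0$.

For instance, $s$ may be the usual bump $\exp(-1/(R^2-|x-x_0|^2))$, extended by zero.

The function $\bar u$ is the solution of (1). Indeed $\partial_e\bar u=0$ in $B$, so for $\bar u+w\in\mathcal C\cap K$ we have

$$J(\bar u+w)-J(\bar u)=\frac12\|\nabla w\|_2^2+\int(\bar u+w)\,\partial_e^2s\ \ge\ \frac12\|\nabla w\|_2^2 .$$

The matrix $s\,e\otimes e$ is a multiplier of the constraint in the sense of Lions [10]. Nonzero boundary values are needed for a smooth example. A convex function in $C^1(\overline\Omega)$ that vanishes on $\partial\Omega$ has zero gradient at a corner, and is therefore zero.

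We fix $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near the compact set $\{\det D^2\psi=0\}$, which contains $\overline B$. Then

$$\psi-(1-\zeta)V\ \text{ is convex whenever }\|V\|_{C^2(\overline\Omega)}\text{ is small enough}.\tag{5}$$

For real $Q\ge1$ and for $n\ge1$ we define

$$\theta(Q)=\min\{|\alpha-p/q|:\ p\in\mathbb Z^{d-1},\ q\in\mathbb N,\ 1\le q\le Q\},\qquad \Theta(n)=1+\sup_{1\le Q\le n}Q^2\theta(Q).$$

The *order* of the scheme is the supremum of the $\gamma\le2$ such that $\|u_n-\bar u\|_2=O(h^\gamma)$. The positive constants $c,C$ may depend on the data, but not on $n$.

### 1.2 Approach

The following heuristic explains the loss of accuracy. Take $d=2$ and $\bar u=\frac12(x_2+\delta x_1)^2$ in $B$, where $\delta$ is a small multiple of $h$. The function $\frac12x_2^2+\tau x_1x_2$ is not convex for $\tau\ne0$, but its interpolate belongs to $\mathcal C_n$ when $|\tau|\le h/2$. Its distance to $\bar u$ is about $|\tau-\delta|$, and its second derivative along the bunches is $\delta^2-2\tau\delta$. Up to a constant, the energy therefore behaves like

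$$c(\tau-\delta)^2-2\tau\delta\int s .$$

At the minimum, $\tau-\delta$ is of size $\delta$. Thus a relaxation of the constraint of size $\delta^2$ produces a smooth error of size $\delta$, which is as large in $L^1$ as in $H^1$.

This can happen near any rational slope. To prove it, we decompose the multiplier into nonnegative multipliers of the discrete constraints (3). No other consequence of $u_n\in\mathcal C_n$ is used. So the results of Sects. 2 and 3 also hold for every closed convex cone that contains $\mathcal C_n$ and satisfies (3). This includes the cone implemented in [5], which is larger than $\mathcal C_n$ (see [12]).

We will work with

$$w_n=u_n-I_n\bar u,\qquad F_n(w)=J(I_n\bar u+w)-J(I_n\bar u).$$

We call $w\in E_n^0$ *admissible* if $I_n\bar u+w\in\mathcal C_n$. Then $w_n$ minimizes $F_n$ among admissible functions. Note that $\|I_n\bar u-\bar u\|_\infty\le Ch^2$.

**Proposition 1** *For $w\in E_n^0$,*

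$$F_n(w)=\frac12\|\nabla w\|_2^2+\int w\,\partial_e^2s+R_n(w),\tag{6}$$

*where $R_n$ is linear and $|R_n(w)|\le Ch^2\|w\|_1$.*

*Proof.* This is a form of the classical supercloseness property of uniform meshes (see [4]). Integration by parts gives (6) with $R_n(w)=\int\nabla(I_n\bar u-\bar u)\cdot\nabla w$.

Let $\varphi$ be the hat function of an interior node, and consider the functional $u\mapsto\int\nabla(I_nu-u)\cdot\nabla\varphi$. It vanishes on polynomials of degree at most two, because $I_nu-u$ is then $h\mathbb Z^d$-periodic and the translates of $\varphi$ sum to $1$. By the symmetry of the mesh, it also vanishes on functions that are odd about the node. So it vanishes on all cubics, and Taylor's formula gives $|R_n(\varphi)|\le Ch^{d+2}$.

It remains to sum over the nodes, using $h^d\sum_x|w(x)|\le C\|w\|_1$. □

## 2 Convergence on the structured mesh

In the plane, the error is determined up to constants in the following sense.

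**Theorem 1** *Let $d=2$, and let the data be as in (4) with $s\not\equiv0$. Then for all $n\ge1$,*

$$c\,\Theta(n)\le\max_{m\le n}m^2\|u_m-\bar u\|_1\le\max_{m\le n}m^2\|u_m-\bar u\|_2\le C\,\Theta(n).$$

We draw the consequences before giving the proof. The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of the $\mu'$ for which $|\alpha-p/q|<q^{-\mu'}$ has infinitely many solutions. Every value in $[2,\infty]$ occurs.

**Corollary 2** *Under the assumptions of Theorem 1, the following hold for the error in $L^1$ and in $L^2$.*

*(i) For $1<\gamma\le2$, the error is $O(h^\gamma)$ if and only if $\alpha$ is rational or*

$$\inf_{p,q}\ q^{\gamma/(\gamma-1)}\,|\alpha-p/q|>0.\tag{7}$$

*In particular, it is $O(h^2)$ if and only if $\alpha$ is rational or badly approximable.*

*(ii) The error is always $O(h)$. For every positive sequence $\epsilon_n\to0$, there is a dense $G_\delta$ set of slopes for which it is not $O(\epsilon_nh)$.*

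*(iii) For irrational $\alpha$ the order is $\mu/(\mu-1)$, understood as $1$ if $\mu=\infty$.*

*Proof.* By Theorem 1, the error is $O(h^\gamma)$ if and only if $\theta(Q)=O(Q^{-\gamma})$. This holds when $\alpha$ is rational, so assume that it is not.

Suppose that (7) holds. Dirichlet's theorem gives $q\le Q$ with $|\alpha-p/q|\le1/(qQ)$. By (7) we have $q\ge cQ^{\gamma-1}$, so $\theta(Q)\le CQ^{-\gamma}$.

Conversely, suppose that $\theta(Q)\le CQ^{-\gamma}$. Given $p/q$, put $\delta=|\alpha-p/q|$ and $Q=1/(2q\delta)$. We may assume $Q\ge1$, since otherwise $\delta>1/(2q)$. Any other fraction with denominator at most $Q$ is at distance at least $1/(qQ)=2\delta$ from $p/q$. Hence $\delta\le\theta(Q)\le C(q\delta)^\gamma$, which gives (7).

The bound $O(h)$ follows from $\theta(Q)\le1/Q$. For the rest of (ii), replace $\epsilon_n$ by $n^{-1}\max_{m\le n}m\epsilon_m$, so that $n\epsilon_n$ is nondecreasing. An error $O(\epsilon_nh)$ then forces $n\theta(n)=O(\epsilon_n)$. For each $k$, the set of slopes such that $n\theta(n)>k\epsilon_n$ for some $n$ is open. It is dense, because for every $p/q$ it contains $p/q+1/(2qn)$ for all large $n$. Baire's theorem gives (ii).

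Statement (iii) follows from (i) and (ii). □

In the plane almost every slope has order $2$, although the bound $O(h^2)$ itself holds only on a null set. In higher dimensions almost every slope loses a power of $h$.

**Theorem 3** *Let $d\ge3$. For almost every $\alpha\in\mathbb R^{d-1}$, and all data (4) with this slope and $s\not\equiv0$,*

$$\|u_n-\bar u\|_2\le C\,h^{d/(d-1)}\log^2n\quad\text{for all }n\ge2,$$

$$\|u_n-\bar u\|_1\ge c\,h^{d/(d-1)}/\log n\quad\text{for infinitely many }n.$$

*In particular the order is $d/(d-1)$.*

### 2.1 Decomposition of the multiplier

The useful constraints (3) have steps much longer than $h$, and sometimes comparable to the size of $\Omega$. Replacing $\partial_e^2s$ by a single difference quotient would be too inaccurate. We need instead an exact decomposition with prescribed steps and nonnegative coefficients.

**Lemma 1** *Let $M\ge2$ be an integer, let $t>0$ be small enough, and put $t_j=2^{-j}t$. For every sequence $0<l_j\le t_j$, $j\ge0$, there are smooth functions $\lambda_j\ge0$, supported in $\operatorname{supp}s$, such that*

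$$\partial_e^2s=\sum_{j\ge0}l_j^{-2}S_{l_je}\lambda_j,\qquad\|\lambda_j\|_{C^2}\le C2^{-Mj}.$$

*The constant $C$ does not depend on the sequence $(l_j)$.*

*Proof.* Define the averaging operators

$$A_jg(x)=\int_{-1}^1(1-|\tau|)\,g(x+\tau l_je)\,d\tau .$$

They satisfy $\partial_e^2A_jg=l_j^{-2}S_{l_je}g$ and

$$\|A_jg\|_{C^k}\le\|g\|_{C^k},\qquad\|(1-A_j)g\|_{C^k}\le Ct_j^2\|g\|_{C^{k+2}}.\tag{8}$$

It suffices to obtain $s=\sum A_j\lambda_j$. The constants in this proof are independent of $t$ and $(l_j)$.

*Step 1: cutoffs.* We may assume $s\le1$. Put $L=M+1$ and $\sigma=s^{1/L}$. Take $t\le1$ such that $t|e|\operatorname{Lip}\sigma\le1/16$. A translation by $\tau e$ with $|\tau|\le t_j$ then changes $\sigma$ by at most $2^{-j-4}$.

If $G$ is smooth on $[0,\infty)$, and constant near $0$ and near $\infty$, then

$$\|G(2^j\sigma)\|_{C^k}\le C_{G,k}\,2^{j/2}\qquad\text{for all }k\ge1,\ j\ge0.\tag{9}$$

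To see this, take $\kappa=1/(2k)$ and write $G(2^j\sigma)=\tilde G(2^{j\kappa}\sigma^\kappa)$ with $\tilde G(a)=G(a^{1/\kappa})$. Both $\tilde G$ and $\sigma^\kappa$ have bounded derivatives of all orders.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\chi_j=\chi(2^j\sigma)$, so that $\chi_{-1}=0$.

*Step 2: a positive reserve.* Let $\epsilon=16^{-L}/2$ and $\omega_j=\epsilon2^{-Lj}\chi_{j+2}$. The function $A_j\omega_j$ is supported in $\{\sigma\ge2^{-j-4}\}$. Therefore

$$\sum_jA_j\omega_j\le2\epsilon(16\sigma)^L=s .$$

So the functions

$$s_i=(\chi_i-\chi_{i-1})\Big(s-\sum_jA_j\omega_j\Big),\qquad i\ge0,$$

are nonnegative, and their sum is $s-\sum A_j\omega_j$.

The factor $\chi_i-\chi_{i-1}$ is supported in $\{2^{-i-1}\le\sigma\le2^{-i+1}\}$, so only the indices $j\ge i-5$ contribute to $s_i$. Moreover $(\chi_i-\chi_{i-1})s=2^{-Li}G(2^i\sigma)$ for a fixed $G$ as in (9). Thus (8) and (9) give

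$$\|s_i\|_{C^k}\le C_k\,2^{i-Li}.\tag{10}$$

*Step 3: telescoping.* Put $s_{ii}=s_i$, and $s_{ij}=(1-A_{j-1})\cdots(1-A_i)s_i$ for $j>i$. Let $k=\min(j-i,L)$. Apply the second estimate in (8) to the $k$ leftmost factors, and bound each of the others by $2$. For $j>i$ this gives

$$\|s_{ij}\|_{C^2}\le C\,2^{j-i}\,(t_{j-1}\cdots t_{j-k})^2\,2^{i-Li}\le Ct^2\,2^{-j-Lj}.\tag{11}$$

For the last inequality, if $j-i\le L$ we use $2^{-Li}\le C2^{-Lj}$ and keep only the factor $t_{j-1}^2$. If $j-i>L$, the squared product is at most $Ct^22^{-2Lj}$, and $L\ge2$.

Since $A_js_{ij}=s_{ij}-s_{i,j+1}$, we obtain $s_i=\sum_{j\ge i}A_js_{ij}$. Now define

$$\lambda_j=\omega_j+s_j+\sum_{i<j}s_{ij}.$$

By (9)–(11), $\|\lambda_j\|_{C^2}\le C2^{-Mj}$, all the series converge absolutely in $C^2$, and $\sum A_j\lambda_j=s$.

It remains to check the sign. The translations involved in $s_{ij}$ add up to at most $2t_i$, so $s_{ij}$ is supported in $\{\sigma\ge2^{-i-2}\}$. On that set $\omega_j=\epsilon2^{-Lj}$. By (11), $\sum_{i<j}|s_{ij}|\le Ct^22^{-Lj}$. Hence $\lambda_j\ge0$ as soon as $Ct^2\le\epsilon$. □

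### 2.2 Upper and lower estimates

Given $M$, fix $t\le1$ as in Lemma 1. We take it so small that $B$ contains every point within distance $t(|e|+2\sqrt d)$ of $\operatorname{supp}s$.

Let $\mathcal J=\{j\ge0:t_jn\ge1\}$. Suppose that for each $j\in\mathcal J$ we have chosen $p_j\in\mathbb Z^{d-1}$ and an integer $q_j$ with

$$1\le q_j\le t_jn,\qquad\delta_j:=|\alpha-p_j/q_j|\le\sqrt d .$$

For these $j$, put

$$l_j=q_jh,\qquad z_j=h(q_j,p_j),\qquad D_j=l_j^{-2}S_{z_j}.$$

For the other $j$, put $l_j=t_j$. Let $\lambda_j$ be given by Lemma 1.

The gradient of $z\mapsto S_z\lambda(x)$ is bounded by $C|z|\,\|\lambda\|_{C^2}$, and $|z_j-l_je|=l_j\delta_j$. Hence

$$\|l_j^{-2}S_{l_je}\lambda_j-D_j\lambda_j\|_\infty\le C2^{-Mj}\delta_j,\qquad j\in\mathcal J.$$

The terms of the decomposition with $j\notin\mathcal J$ add up to $O(h^M)$ uniformly. Moving $D_j$ onto $w$, we can rewrite (6) as

$$F_n(w)=\frac12\|\nabla w\|_2^2+\sum_{j\in\mathcal J}\int\lambda_jD_jw+R'_n(w).\tag{12}$$

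Here $R_n'$ is linear and, by the Cauchy–Schwarz inequality,

$$|R'_n(w)|\le C(h^2+\eta)\|w\|_1,\qquad\eta^2:=\sum_{j\in\mathcal J}2^{-Mj}\delta_j^2.\tag{13}$$

A translation by $z_j$ changes $x'-\alpha x_1$ by a vector of length $l_j\delta_j$. So $D_jI_n\bar u=I_nD_j\bar u\le C\delta_j^2$ on $\operatorname{supp}s$. With (3), we get

$$D_ju_n\ge0,\qquad D_jw_n\ge-C\delta_j^2\qquad\text{on }\operatorname{supp}s.\tag{14}$$

**Proposition 2** *For all $d\ge2$ and all data (4),*

$$\|\nabla w_n\|_2+\|u_n-\bar u\|_2\le Ch^2\,\Theta(n).$$

*Proof.* Take $M=5$, and choose $p_j/q_j$ such that $\delta_j=\theta(t_jn)$. Then $\delta_j\le C4^jh^2\Theta(n)$, so $\eta\le Ch^2\Theta(n)$. Since $F_n(w_n)\le F_n(0)=0$, (12)–(14) give

$$\frac12\|\nabla w_n\|_2^2\le C\eta^2+C(h^2+\eta)\|w_n\|_1 .$$

Poincaré's inequality concludes the proof. □

For a rational vector $r$, let $\rho(r)\le1$ be the length of a shortest nonzero vector of the lattice $\mathbb Z^{d-1}+\mathbb Zr$. In the variable $x'-rx_1$, distinct lines of nodes with slope $r$ are at least $h\rho(r)$ apart.

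**Proposition 3** *Let the data be as in (4) with $s\not\equiv0$. There is $c_0\in(0,1]$ with the following property. Consider a sequence of pairs $(n,r)$, with $n\to\infty$ and $r=p/q$, and put $\delta=|\alpha-r|$. Assume that*

$$n\delta\le c_0\,\rho(r),\qquad n^2\delta\to\infty,\qquad q/n\to0,\tag{15}$$

*and that, for some fixed integer $k\ge1$,*

$$\sup_{1\le Q\le q}(Q/n)^k\,\theta(Q)=o(\delta).\tag{16}$$

*Then $\|u_n-\bar u\|_1\ge c\,\delta$ for all but finitely many pairs.*

*Proof.* Note that $\delta\to0$ and $h^2=o(\delta)$.

*Step 1: a family of admissible functions.* Put $\xi=r-\alpha$ and $y=x'-rx_1$, so that $x'-\alpha x_1=y+x_1\xi$. For $0\le\kappa\le1$ define

$$U_\kappa(x)=\phi(y)+x_1b(y),\qquad b(y)=\xi\cdot(\nabla\phi(y)+\kappa y).$$

For two nodes $x,\tilde x$ we have

$$\begin{aligned}&U_\kappa(\tilde x)-U_\kappa(x)-\nabla U_\kappa(x)\cdot(\tilde x-x)\\&\quad=\phi(\tilde y)-\phi(y)-\nabla\phi(y)\cdot(\tilde y-y)+\tilde x_1\big(b(\tilde y)-b(y)\big)-x_1\nabla b(y)\cdot(\tilde y-y)\\&\quad\ge c|\tilde y-y|^2-C\delta|\tilde y-y|.\end{aligned}$$

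Either $\tilde y=y$, or $|\tilde y-y|\ge h\rho(r)\ge\delta/c_0$. So this expression is nonnegative if $c_0$ is small, depending only on $\phi$ and $\alpha$. The maximum of the tangent planes of $U_\kappa$ at the nodes is then a convex function with the same nodal values as $U_\kappa$. Hence $I_nU_\kappa\in\mathcal C_n$.

Let $V_\kappa=U_\kappa-\phi(y+x_1\xi)$. By Taylor's formula,

$$V_\kappa=V_0+\kappa\,x_1\,\xi\cdot y,\qquad\|V_0\|_{C^2}\le C\delta^2.$$

We have $\bar u+\zeta V_\kappa=U_\kappa+[\psi-(1-\zeta)V_\kappa]$, and the bracket is convex for large $n$ by (5). Therefore $w^\kappa:=I_n(\zeta V_\kappa)$ is admissible. Also $\|w^0\|_{W^{1,\infty}}\le C\delta^2$.

*Step 2: the energy decreases along this family.* The function $Z=\zeta x_1\,\xi\cdot y$ satisfies $\|Z\|_{C^2}\le C\delta$. Since $\partial_ey=-\xi$, we have $\partial_e^2Z=-2\delta^2$ in $B$. Hence

$$\int I_nZ\;\partial_e^2s=-2\delta^2\int s+O(h^2\delta).$$

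As $w^\kappa=w^0+\kappa I_nZ$, Proposition 1 gives

$$F_n(w^\kappa)-F_n(w^0)\le C\kappa^2\delta^2-2\kappa\delta^2\int s+o(\delta^2).$$

Fix $\kappa>0$ small. By the minimality of $w_n$, for large $n$,

$$F_n(w_n)-F_n(w^0)\le-c\delta^2.\tag{17}$$

*Step 3: this decrease requires a large $L^1$ norm.* We use (12) with $M=2k+1$ and the following choices.

If $t_jn\ge q$, take $(q_j,p_j)=(q,p)$. In $B$ we have $\bar u+\zeta V_0=U_0$, which is affine along $(1,r)$. So on $\operatorname{supp}s$,

$$D_j(w_n-w^0)=D_ju_n-I_nD_jU_0=D_ju_n\ge0 .$$

Let $\mathcal J'$ be the set of the remaining indices, for which $1\le t_jn<q$. For these, choose $p_j/q_j$ such that $\delta_j=\theta(t_jn)$. By (14) and the bound on $V_0$,

$$D_j(w_n-w^0)\ge-C(\delta_j^2+\delta^2)\qquad\text{on }\operatorname{supp}s .$$

By (16), $2^{-kj}\delta_j=o(\delta)$ uniformly in $j\in\mathcal J'$. Also $2^{-j}<q/(tn)\to0$ for these $j$. It follows that

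$$\sum_{j\in\mathcal J'}2^{-Mj}(\delta_j^2+\delta^2)=o(\delta^2),\qquad\eta\le C\delta .$$

Now (12) and (13) give

$$F_n(w_n)-F_n(w^0)\ge-C\delta\|w_n\|_1-o(\delta^2).$$

Comparing with (17), we find $\|w_n\|_1\ge c\delta$. Since $\|I_n\bar u-\bar u\|_1=o(\delta)$, the proposition follows. □

### 2.3 Choice of the rational slopes

*Proof of Theorem 1.* The upper bound follows from Proposition 2. Since $u_1\ne\bar u$, the lower bound is clear as long as $\Theta(n)$ stays bounded. So we may assume that $\Theta(n)\to\infty$, which implies that $\alpha$ is irrational, and that $n$ is large.

Choose $Q\le n$ with $Q^2\theta(Q)\ge\Theta(n)/2$. Then $Q\to\infty$. The slope $\alpha$ lies between two consecutive Farey fractions of order $\lfloor Q\rfloor$, with denominators $q\le q'$. They differ by $1/(qq')$, and $q+q'>Q$. Let $r=p/q$ be the one with denominator $q$, and let $\delta=|\alpha-r|$. Then

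$$\frac{\Theta(n)}{2Q^2}\le\delta\le\frac2{qQ},\qquad q\le\frac{4Q}{\Theta(n)},\qquad\rho(r)=\frac1q .$$

Put $m=\lfloor c_0Q/2\rfloor\le n$. These inequalities show that the pairs $(m,r)$ satisfy (15). They also satisfy (16) with $k=3$, because for $Q'\le q$

$$(Q'/m)^3\,\theta(Q')\le\frac qm\,\frac{\Theta(n)}{m^2}\le C\,\frac qm\,\delta .$$

Proposition 3 gives $m^2\|u_m-\bar u\|_1\ge cm^2\delta\ge c\,\Theta(n)$. □

For Theorem 3 we use two classical results [17]. Put $\nu=1/(d-1)$.

- *Dirichlet's theorem.* For all $\alpha$ and all $Q\ge1$, there are $p$ and $1\le q\le Q$ with $|q\alpha-p|\le CQ^{-\nu}$.
- *Khintchine's theorem.* Let $\Psi>0$ be nonincreasing. For almost every $\alpha$, the inequality $|q\alpha-p|<\Psi(q)$ has finitely many solutions if $\sum\Psi(q)^{d-1}$ converges, and infinitely many if it diverges.

*Proof of Theorem 3.* By Khintchine's theorem, almost every $\alpha$ satisfies

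$$|q\alpha-p|\ge c\,\big(q\log^2(q+1)\big)^{-\nu}\quad\text{for all }p,q,\tag{18}$$

$$|q\alpha-p|\le(q\log q)^{-\nu}\quad\text{for infinitely many }p,q.\tag{19}$$

By (18), the denominator in Dirichlet's theorem is at least $cQ/\log^2(Q+1)$. Thus

$$\theta(Q)\le CQ^{-1-\nu}\log^2(Q+1),\tag{20}$$

and the upper bound follows from Proposition 2.

We claim that, for almost every $\alpha$, all but finitely many solutions of (19) satisfy

$$\rho(p/q)\ge\epsilon_q\,q^{-\nu},\qquad\epsilon_q=(\log q)^{-\nu/2}.\tag{21}$$

If (21) fails, there are an integer $0\le a<q$ and a nonzero $z\in\mathbb Z^{d-1}$ with $z\equiv ap\pmod q$ and $|z|<\epsilon_qq^{1-\nu}$. Fix $a$, and let $g=\gcd(a,q)$. The vector $z$ lies in $g\mathbb Z^{d-1}\setminus\{0\}$, which leaves at most $(3\epsilon_qq^{1-\nu}/g)^{d-1}$ choices. Each choice corresponds to $g^{d-1}$ classes $p$ modulo $q$. Summing over $a$, we see that (21) fails for at most $Cq^{d-1}(\log q)^{-1/2}$ classes.

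Modulo $\mathbb Z^{d-1}$, the slopes satisfying (19) with such a $p$ therefore have measure at most $Cq^{-1}(\log q)^{-3/2}$. This is summable in $q$, and the Borel–Cantelli lemma proves the claim.

For the solutions of (19) and (21), put $r=p/q$ and $n=\lfloor q(\log q)^{\nu/4}\rfloor$. Then $q/n\to0$, and

$$n\delta\le q^{-\nu}(\log q)^{-3\nu/4}=o(\rho(r)).$$

Since $\nu\le\frac12$, (18) gives

$$\delta\ge c\,q^{-1-\nu}/\log q\ge c\,n^{-1-\nu}/\log n .$$

In particular $n^2\delta\to\infty$, so (15) holds. By (20), for $k\ge2$ the left side of (16) is at most $Cq^{-1-\nu}(\log q)^{2-k\nu/4}$. This is $o(\delta)$ if $k\nu>12$. Proposition 3 now gives the lower bound. □

## 3 Influence of the diagonals

The lower bounds of Sect. 2 hold along subsequences and require an irrational slope. Neither restriction is needed if the triangulation may be changed, even with the same nodes.

**Theorem 4** *Take $d=2$, $\alpha=1$, $\phi(y)=y^2/2$ and $s=0$ in (4). For every large $n$ there is a mesh $T_n'$, obtained from $T_n$ by changing the diagonal of some squares, on which the solution $u_n'$ of (2) satisfies*

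$$ch\le\|u_n'-\bar u\|_1\le\|u_n'-\bar u\|_2\le Ch .$$

On $T_n$, the error for the same problem is $O(h^2)$ by Proposition 2. Moreover, since $s=0$, the function $\bar u$ also solves the unconstrained problem, whose Galerkin approximation on $T_n'$ is second order accurate in $L^2$. So one order is lost by imposing a constraint that the exact solution already satisfies.

The proof uses oscillations of wavelength $h$ across the bunches and $\sqrt h$ along them. An oscillation of amplitude $h^2$ can be made convex by adding a smooth term of size $h$, and we will see that such a term cannot be avoided.

We set up the construction for $d=2$, $s=0$ and $\alpha\in\{0,1\}$, since it is used again in Sect. 4. Put $y=x_2-\alpha x_1$. We fix

- a nondegenerate closed parallelogram $P=\{x_1\in P_1,\ y\in P_2\}\subset B$;
- a smooth nonzero function $\beta_0\ge0$, supported in the interior of $P$;
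- a nonnegative function $\chi\in C_c^\infty(B)$, equal to $1$ near $P$.

For large $n$, put

$$m=\lfloor\sqrt n\rfloor,\qquad z=mh\,e,\qquad\beta(x)=\beta_0(x)\cos\frac{\pi x_1}{2mh}.$$

Let $\varepsilon_i$ be the sign of this cosine on $(ih,(i+1)h)$. A *block* is a set $\{4mb,\dots,4mb+4m-1\}$ with $b\in\mathbb Z$. On the four quarters of a block, the signs are $+,-,-,+$. So for any sequence $(a_i)$,

$$\sum_{i\in\text{block}}\varepsilon_ia_i=\sum_{i\in\text{middle half}}(a_{i+m}+a_{i-m}-2a_i).\tag{22}$$

Let $\mathcal P$ be the set of pairs $(i,j)$ such that $h(j-\alpha i)\in P_2$ and $i$ belongs to a block contained in $nP_1$. The pair $(i,j)$ labels the grid square with lower left corner $(ih,jh)$. For large $n$ these squares cover $\operatorname{supp}\beta_0$, and $\chi=1$ near them.

**Lemma 2** *The following hold for large $n$.*

*(i) Let $b$ be a smooth periodic function. There are $\Lambda,\tau_0>0$, independent of $n$, such that*

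$$W=h^2b(y/h)\,\beta+\Lambda h\,\zeta x_1^2$$

*satisfies $\|W\|_{C^1}\le Ch$, and $\bar u+\tau W$ is convex for $0\le\tau\le\tau_0$.*

*(ii) If $w\in L^1(\Omega)$ and $S_zw\ge0$ on $\operatorname{supp}\chi$, then $\int\chi|S_zw|\le Ch\|w\|_1$.*

*Proof.* (i) The $C^1$ bound is immediate. For a suitable $\Lambda$, the function $G=h^2b(y/h)\beta$ satisfies

$$|\partial_2^2G|\le\Lambda,\qquad|\partial_2\partial_eG|\le\Lambda h^{1/2},\qquad|\partial_e^2G|\le\Lambda h .$$

The second derivative of $\phi(y)+\tau G+\tau\Lambda hx_1^2$ in the direction $Xe+Y(0,1)$ is therefore at least

$$(\phi''-\tau\Lambda)Y^2-2\tau\Lambda h^{1/2}|XY|+\tau\Lambda hX^2\ge(\phi''-2\tau\Lambda)Y^2 .$$

This is nonnegative for small $\tau$. The remaining part of $\bar u+\tau W$ is $\psi-\tau\Lambda h(1-\zeta)x_1^2$, which is convex by (5).

(ii) We have $\int\chi|S_zw|=\int w\,S_z\chi$, and $|S_z\chi|\le C|z|^2\le Ch$. □

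*Proof of Theorem 4.* Change the diagonal of the squares $(i,j)\in\mathcal P$ for which $(-1)^{j-i}\varepsilon_i=1$.

*Step 1: the new energy.* We identify functions on $T_n'$ and on $T_n$ that have the same nodal values. This preserves the admissible set and the Dirichlet integral, and it changes $L^p$ norms by bounded factors. Put

$$Hw(i,j)=w_{i+1,j}+w_{i,j+1}-w_{i,j}-w_{i+1,j+1}.$$

Changing a diagonal adds $\frac{h^2}6Hw(i,j)$ to the integral of $w$ over the square. Since $f=2$ in $B$, the functional $F_n$ is replaced by

$$F_n'(w)=\frac12\|\nabla w\|_2^2+R_n(w)+L_0(w)+L_1(w),$$

where

$$L_0(w)=\frac{h^2}6\sum_{\mathcal P}Hw,\qquad L_1(w)=\frac{h^2}6\sum_{\mathcal P}(-1)^{j-i}\varepsilon_i\,Hw .$$

The sum in $L_0$ telescopes in $j$, leaving at most $2n$ distinct horizontal differences of $w$. The Cauchy–Schwarz and Poincaré inequalities give

$$|R_n(w)|+|L_0(w)|\le Ch^{3/2}\|\nabla w\|_2,\qquad|L_1(w)|\le Ch\|\nabla w\|_2.\tag{23}$$

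Let $w'$ be the admissible minimizer of $F_n'$. From $F_n'(w')\le0$ we get $\|\nabla w'\|_2\le Ch$, which proves the upper bound.

*Step 2: a competitor.* Take $b(y)=\cos\pi y$ in Lemma 2. On $\mathcal P$ we have

$$HW(i,j)=-(-1)^{j-i}h^2\big(4\beta(ih,jh)+O(h^{1/2})\big),\qquad\varepsilon_i\,\beta(ih,jh)=|\beta(ih,jh)|.$$

Hence $L_1(I_nW)\le-ch^2$. For a fixed small $\tau$ the function $\tau I_nW$ is admissible, so

$$F_n'(w')\le C\tau^2h^2-c\tau h^2+Ch^{5/2}\le-c'h^2.\tag{24}$$

*Step 3: conclusion.* Since $S_zI_n\bar u=0$ on $\operatorname{supp}\chi$, (3) gives $S_zw'\ge0$ there. Apply (22) along each line $j-i=\text{const}$, and then Lemma 2 (ii). This yields

$$|L_1(w')|\le C\int\chi|S_zw'|\le Ch\|w'\|_1 .$$

With (23), we obtain $F_n'(w')\ge-Ch^3-Ch\|w'\|_1$. Comparison with (24) gives $\|w'\|_1\ge ch$. The interpolation error is $O(h^2)$, so the theorem follows. □

## 4 Other schemes, projection and convexification

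One might hope to recover the missing order with another discrete cone, elements of higher degree, or an adapted mesh. In the worst case over a ball of data this is impossible, because problem (1) itself turns fine oscillations of $f$ into large changes of the solution.

**Theorem 5** *Take $d=2$, $\alpha=0$ and $s=0$ in (4). Let $k,\ell\ge0$ be integers and let $\vartheta>0$. There is $c>0$ with the following property.*

*Consider any triangulation of $\Omega$ with at most $N$ triangles, all of whose angles are at least $\vartheta$, and any set of at most $N$ points. Then there is $\tilde f\in C^\infty(\overline\Omega)$ such that*

- *$\|\tilde f-f\|_{C^k}\le1$;*
- *$\tilde f=f$ near the given points and near all edges;*
- *on each triangle, $\tilde f-f$ is orthogonal to the polynomials of degree at most $\ell$;*
- *the solution $\tilde u$ of (1) with datum $\tilde f$, and the same $K$, satisfies*

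$$\|\tilde u-\bar u\|_1\ge c\,N^{-(k+1)/2}.$$

A method that sees the datum only through these moments and point values returns the same answer for $f$ and $\tilde f$. For one of them, its error is at least $\frac c2N^{-(k+1)/2}$. For $k=0$ this is first order accuracy.

*Proof.* The grid of size $h=1/n$ is now auxiliary, and $n$ will be chosen at the end.

*Step 1: an oscillating datum.* Let $b_0\in C_c^\infty(0,1)$ be nonnegative and nonzero, and let $b_1$ be its derivative of order $\ell+1$. Put

$$g_{ij}(x)=\varepsilon_i\,b_0(x_1/h-i)\,b_1(x_2/h-j),\qquad g=\sum_{\mathcal P}g_{ij}.$$

Each $g_{ij}$ is supported inside its square, and is orthogonal to the polynomials of degree at most $\ell$. Choose $a=c_1h^k\le1$ so that every partial sum of the $ag_{ij}$ has $C^k$ norm at most $1$.

Let $\bar u+w$ be the solution for the datum $f+ag$. Then $w$ minimizes

$$F(w)=\frac12\|\nabla w\|_2^2+a\int gw$$

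among the $w\in H_0^1(\Omega)$ for which $\bar u+w$ is convex.

In Lemma 2, take for $b$ the $1$-periodic extension of $-b_1$. The term $\Lambda h\zeta x_1^2$ is orthogonal to $g$, because $b_1$ has mean zero. Hence

$$\int gW=-h^2\sum_{\mathcal P}\int b_0(x_1/h-i)\,b_1(x_2/h-j)^2\,|\beta|\le-ch^2 .$$

For a fixed small $\tau$, it follows that $F(w)\le F(\tau aW)\le-ca^2h^2$.

On the other hand, $S_zw\ge0$ on $\operatorname{supp}\chi$. By (22) and Lemma 2 (ii),

$$\Big|\int gw\Big|\le C\int\chi|S_zw|\le Ch\|w\|_1 .$$

These two estimates give

$$\|w\|_1\ge c\,ah.\tag{25}$$

*Step 2: hiding the oscillation.* Remove from $g$ the terms whose closed square meets an edge of the given triangulation or contains one of the given points. Call the result $\tilde g$, and put $\tilde f=f+a\tilde g$. The first three properties hold.

By the angle condition, the squared edge lengths have a bounded sum. So the total length of the edges is at most $C\sqrt N$. A segment of length $l$ meets at most $C(1+l/h)$ squares. The removed squares therefore have total area

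$$\epsilon\le C\big(Nh^2+h\sqrt N\big).$$

Each $g_{ij}$ is $h\,\partial_2$ of a uniformly bounded function supported in its square. Thus $\|g-\tilde g\|_{H^{-1}}\le Ch\sqrt\epsilon$. Since projection onto a closed convex set is nonexpansive,

$$\|\tilde u-\bar u-w\|_1\le C\,ah\sqrt\epsilon .$$

Take $n=\lceil C_1\sqrt N\rceil$ with $C_1$ large. Then (25) gives $\|\tilde u-\bar u\|_1\ge c\,ah\ge c\,N^{-(k+1)/2}$. □

*Remark.* The exponent is optimal when $\ell\ge\max(k,1)$. On $T_n$, a function that is bounded in $C^k$ and has vanishing moments is $O(h^k)$ in $L^2$. It is then $O(h^{k+1})$ in $H^{-1}$ and $O(h^{k+2})$ in the dual of $H^2$. So it changes the solution of (1) by $O(h^{k+1})$, whereas it changes the unconstrained solution by only $O(h^{k+2})$ in $L^2$.

Let $\Pi$ be the projection of $K$ onto $\mathcal C\cap K$ for the Dirichlet norm, and let $v^{**}$ be the convex envelope of $v$. For zero boundary values, it is shown in [5] that $\Pi v=v^{**}$ in dimension one, and that this can fail in the plane. With our boundary values, the gap can be as large as the square root of $\|v-v^{**}\|_\infty$.

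**Corollary 6** *Let $K$ be as in Theorem 5. For every large $n$ there is a continuous $v\in K$ such that*

$$\|v-v^{**}\|_\infty\le Ch^2,\qquad\|\Pi v-v^{**}\|_1\ge ch .$$

*Proof.* Use Step 1 above with $k=0$ and $\ell=2$. Let $v=\bar u+v_0$, where $v_0\in H_0^1(\Omega)$ solves $\Delta v_0=ag$. Then $\Pi v=\bar u+w$.

The moments of $g_{ij}$ vanish up to degree two. Its logarithmic potential at distance $\varrho$ from its square is therefore at most $Ch^2(1+\varrho/h)^{-3}$ in absolute value. Summing over the squares, we see that the potential of $g$ is $O(h^2)$ everywhere. The maximum principle then gives $\|v_0\|_\infty\le Ch^2$.

Since $\bar u$ is convex, it follows that $\bar u-Ch^2\le v^{**}\le v\le\bar u+Ch^2$. The conclusion follows from (25). □

*Remark.* The exact orders of Sect. 2 are proved for the data (4) only. We do not know the order on $T_n$ when the slope varies from one bunch to the next, or when the multiplier vanishes only to finite order.
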